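# Order–Depth Trade-offs for Incidence Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An incidence network becomes much simpler when each axis of its tensor is permuted independently. Albooyeh, Bertolini and Ravanbakhsh proved that, on undirected graphs, two of these relaxed layers recover the full equivariant layer. We determine how far this extends to features on directed faces of size $M$. The node–edge–triangle–… tensor needs exactly $2M-1$ layers. Two linear layers do suffice on other tensors, and the least order of such a tensor is $(1/2+o(1))M^2$. For smaller orders $D$ we find the optimal linear depth up to constant factors. It is $(1+o(1))M\log_2M/D$ when $\log M\ll D\ll M$. Arbitrary non-linear layers of unbounded width still need depth $(1-o(1))M/D$, on every tensor, even for approximation.

## 1. Introduction

The same geometric data can be stored in many different incidence tensors. For example, features on the directed triangles of a mesh fit in a node–edge–triangle tensor, and also in a node–node–node–triangle tensor. For layers equivariant to node permutations the choice does not matter, since both tensors are copies of one face-vector (Albooyeh et al., 2020).

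The choice does matter once the symmetry is *relaxed*, so that each axis is permuted independently. A relaxed layer only pools and broadcasts along axes, restricted to the sparsity pattern, and is therefore easy to implement. Albooyeh et al. (2020, Appendix A) prove that for undirected graphs this relaxation costs just one extra layer. They define relaxed layers for tensors of any order, but do not bound the depth needed there.

We ask how many relaxed layers are needed to recover one full layer on directed faces of size $M$, when the tensor is chosen as well as possible. Directed faces are the basic case, because they are the orbits into which node–node–…–node tensors decompose.

We show that the two-layer theorem extends to every $M$, but only with about as many axes as a face has edges. With fewer axes, order and depth trade against each other at a rate that we determine. Non-linear layers improve this rate by at most a factor $O(\log M)$.

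Every relaxed layer includes global pooling, so each output already sees the whole input. The obstruction is instead one of orientation. We construct an input whose mirror image is its negative. Pooling over a set of entries that is preserved by a reflection cannot tell the two apart. The sign must therefore travel through the other pooling operations, and these move it slowly.

## 2. Related Works

**Equivariant Layers.** Maron et al. (2019a) describe the linear maps equivariant to node permutations, and Albooyeh et al. (2020) express them on face-vectors by pooling and broadcasting. The layer for independently permuted axes, including its sparse form, is due to Hartford et al. (2018). The two-layer theorem above is the closest result to ours. We know of no earlier depth lower bound for this model that grows with the face size.

**Depth and Expressiveness.** Pacini et al. (2025) prove that the separation power of a repeated equivariant layer eventually stabilizes. Maruyama (2026) builds global equivariant operations from local ones, at a depth governed by the diameter of a communication graph. In our setting that diameter is one. Our hard inputs use paired nodes and a parity, an idea that goes back to Cai, Fürer and Immerman (1992). Parity also underlies the bound of Maron et al. (2019b) on tensor order.

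**Permutation Routing.** Our constructions use routing by matchings (Alon et al., 1994), odd–even transposition sort (Knuth, 1998), the Clos–Beneš factorization (Beneš, 1965), and superimposed codes (Kautz & Singleton, 1964). When there are at least $M$ axes, our upper bound is essentially a known routing bound; compare Nenadov (2022). Routing lower bounds do not apply here. An axis can be any subset of a face, a layer can use exponentially many combinations of axes at once, and its outputs can be combined non-linearly.

## 3. Graphs

We begin with directed graphs, where the obstruction can be checked by hand. As in Albooyeh et al. (2020), the graph is densified, so all edges on the node set $[N]$ are present. Assume $N\ge4$.

### 3.1. Linear Layers

Store the feature $f(a,b)$ of a directed edge in row $a$ and column $\{a,b\}$ of the node–edge matrix. A relaxed layer combines four operations: the identity $I$, the global sum $J$, and
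$$(Af)(a,b)=f(a,b)+f(b,a),\qquad (Bf)(a,b)=\sum_{v\ne a} f(a,v).$$
Products of two operations span at most six dimensions, generated by $I,A,B,J,AB,BA$. The full layer has seven parameters. The missing operation sums the edges that enter $b$:
$$(Pf)(a,b)=\sum_{v\ne b}f(v,b).$$
Three layers compute it, since $P=(A-I)B(A-I)$.

### 3.2. Non-Linear Layers

Non-linearity does not save the third layer. Take four nodes $a,b,u,u'$. Set $f(b,u)=1$, $f(b,u')=-1$, and all other features to zero. Exchanging $u$ and $u'$ turns $f$ into $-f$, so neither row $b$ nor the whole matrix, viewed as a multiset, ever reveals the sign. The sign reaches $(u,b)$ after one layer, $(u,a)$ after two, and $(a,u)$ only after three. However, $P$ takes the values $1$ and $-1$ at $(a,u)$ on these two inputs.

## 4. Faces of Arbitrary Size

Section 4.1 defines the model and Section 4.2 extends the graph example. Sections 4.3 and 4.4 optimize over all tensors. Throughout, $M\ge2$, $N\ge2M$, and $\log$ has base two. Asymptotic statements are for $M\to\infty$ and are uniform in $N$.

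### 4.1. Layouts & Relaxed Layers

A *directed face* is an injective map $x:[M]\to[N]$. We call the elements of $[M]$ *positions*, and write $\Omega$ for the set of directed faces. The input is a face-vector $f\in\mathbb R^\Omega$, so each feature is stored once.

Let $\mathcal W$ be the space of $S_N$-equivariant linear maps on $\mathbb R^\Omega$. It contains the *reorderings* and the *poolings*
$$(R_gf)(x)=f(x\circ g),\qquad (P_Kf)(x)=\sum_{y\in\Omega:\ y=x\text{ off }K}f(y),$$
for $g\in S_M$ and $K\subseteq[M]$. We have $R_gR_h=R_{gh}$. The $R_g$ are linearly independent, so $\dim\mathcal W\ge M!$.

**Definition 1 (Layout).** A *layout of order $D$* is a list of non-empty sets $A_1,\dots,A_D\subseteq[M]$, called *axes*, each marked directed or undirected. The $d$-th index of a face $x$ is the tuple $x|_{A_d}$ if the axis is directed, and the set $x(A_d)$ otherwise. The $D$ indices must determine $x$.

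A layout stores $f$ in a sparse tensor of order $D$. In all our constructions every two positions share an axis, which makes this an incidence tensor with one orbit in the sense of Albooyeh et al. (2020).

For a set $Q\subseteq[D]$ of *kept* axes, write $x\sim_Qy$ if $x$ and $y$ have the same index on every kept axis. Pooling over the other axes and broadcasting back to the sparsity pattern gives
$$(E_Qf)(x)=\sum_{y\sim_Qx}f(y).$$
These are the $2^D$ operations of the relaxed layer, and $E_{[D]}$ is the identity. With any number of hidden channels, $L$ linear layers compute exactly the space
$$\mathcal V_L=\operatorname{span}\{E_{Q_1}\cdots E_{Q_L}\}.$$
The *depth of a layout* is the least $L$ with $\mathcal V_L=\mathcal W$, or infinity if there is none.

**Definition 2 (Relaxed network).** A *relaxed network of depth $L$* starts from $h_0=f$ and computes
$$h_\ell(x)=\phi_\ell\Big(\big(\{\!\{h_{\ell-1}(y):y\sim_Qx\}\!\}\big)_{Q\subseteq[D]}\Big),$$
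where $\{\!\{\cdot\}\!\}$ denotes a multiset. The functions $\phi_\ell$ and the hidden feature spaces are arbitrary, and $h_L$ is real-valued. The network *approximates* $T\in\mathcal W$ if $\|h_L-Tf\|_\infty<1$ for every $f$ with values in $\{-1,0,1\}$.

This covers every width, activation and aggregation function. The sparsity pattern is that of the layout, so a zero feature is still a present entry.

Each set $Q$ defines a partition $\pi_Q$ of $[M]\cup\{\infty\}$, where $\infty$ is the location of all nodes outside a face. An axis *separates* two distinct points if it contains exactly one of them, or if it is directed and contains at least one. Two points share a block of $\pi_Q$ when no kept axis separates them. Directly from the definitions,
$$x\sim_Qy\iff\text{for every node, its locations in $x$ and $y$ lie in one block of }\pi_Q.\tag{1}$$
Thus $E_Q$ depends only on $\pi_Q$. We call these partitions *available*, and write $\Pi\le2^D$ for their number.

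### 4.2. Flag Tensors

The *flag layout* has the undirected axes $[1],[2],\dots,[M]$. It is the node–edge matrix for $M=2$ and the node–edge–triangle tensor for $M=3$. Its available partitions are all partitions of $1<\dots<M<\infty$ into intervals.

> **Theorem 4.1.** The flag layout has depth exactly $2M-1$. Moreover, no relaxed network of smaller depth on this layout approximates $P_{\{1\}}$.

Appendix B.1 contains the proof. Directed triangles therefore need five layers, and directed tetrahedra need seven.

**Example 1 (Undirected features).** Suppose $f(x)$ depends only on the set $x([m])$, and let $0\le i\le\min(m,m')$. Apply one layer that keeps only axis $i$ (no axis if $i=0$), and then one that keeps only axis $m'$. Up to a positive factor, this pools faces of size $m$ to size $i$ and broadcasts them to size $m'$. These operations span the equivariant maps between undirected faces (Albooyeh et al., 2020, Appendix E). The growth in Theorem 4.1 is thus caused entirely by direction.

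### 4.3. Order & Depth

Adding axes can reduce the depth without adding stored entries. Depth one is impossible, because every $E_Q$ is a symmetric matrix and $\mathcal W$ contains non-symmetric ones. Depth two is possible, and we can say how many axes it takes.

> **Theorem 4.2.** The layout whose axes are all subsets of size one or two has order $\binom{M+1}2$ and depth two. Every layout of depth two has order at least $(1/2-o(1))M^2$.

Appendix B.2 contains the proof. Its main step shows that $cM^2$ arbitrary sets generate, up to a factor $e^{o(M)}$, no more partitions than a graph with $cM^2$ edges can have perfect matchings.

For smaller orders, let $L^*(M,D)$ be the least depth of a layout of order at most $D$.

> **Theorem 4.3.** There is an absolute constant $C$ such that:
>
> (a) If $D<\log M$, then $L^*(M,D)=\infty$.
>
> (b) If $C\log M\le D\le M$, then $L^*(M,D)=\Theta(M\log M/D)$. If also $D/\log M\to\infty$ and $D/M\to0$, then
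> $$L^*(M,D)=(1+o(1))\,\frac{M\log M}{D}.$$
>
> (c) If $M\le D\le M^2$, then $L^*(M,D)=\Theta\big(\log M/\log(2D/M)\big)$.

Appendix B.3 contains the proof. The constructions use only undirected axes, while the lower bounds allow both kinds.

**Example 2 (Flags are far from optimal).** The flag layout has order $M$ and depth $2M-1$. The best layout of the same order, with the same number of stored entries, has depth $\Theta(\log M)$.

### 4.4. Non-Linear Layers

The lower bounds of Section 4.3 also hold for exact computation with sum or mean pooling and differentiable activations. At a constant input every hidden channel is constant, because $S_N$ is transitive on $\Omega$. By the chain rule, the Jacobian there belongs to $\mathcal V_L$.

This argument says nothing about ReLU networks, max pooling, or approximation. The next theorem covers all of them.

> **Theorem 4.4.** Fix any layout of order $D$. The fraction of permutations $g\in S_M$ for which some relaxed network of depth $L$ approximates $R_g$ is at most $(2M+2)\,2^{DL-M}$. In particular, approximating every reordering requires
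> $$DL\ \ge\ M-\log(2M+2).$$

Appendix B.4 contains the proof. The network with output zero has worst-case error exactly one on $R_g$, and the theorem rules out any improvement on it. Together with Theorem 4.3, it shows that for $C\log M\le D\le M^2$ non-linear layers reduce the optimal depth by at most a factor $O(\log M)$.

## 5. Conclusion and Future Work

Relaxing the symmetry of an incidence tensor costs one extra layer for undirected features. For directed features, the cost is 1) exactly $2M-1$ layers on flags; 2) about $M^2/2$ axes if only two linear layers are allowed, and; 3) a product of order and depth of at least about $M$, whatever the non-linearities.

Two gaps remain. We do not know whether non-linear networks can really save the factor $\log M$ between Theorems 4.3 and 4.4. For a fixed linear depth $L\ge3$, our proofs place the least order between $\Omega(M^{1+2/L})$ and $M^{1+O(1/L)}$, without fixing the exponent. Our constructions also use as many channels as needed, and it would be useful to know the trade-off at bounded width.

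## A. Auxiliary Results

### A.1. Spanning the Equivariant Maps

The *pattern* of a pair of faces $(x,z)$ is the partial injection of $[M]$ that sends $j$ to $i$ when $z(j)=x(i)$. Patterns classify the orbits of $S_N$ on $\Omega^2$. Their indicator matrices $T_\rho$ therefore form a basis of $\mathcal W$.

**Lemma A.1.** For each partial injection $\rho$, choose a permutation $g$ extending $\rho$, and disjoint sets $K_1,\dots,K_r$ whose union $K$ is the complement of the image of $\rho$. The resulting operators $P_{K_1}\cdots P_{K_r}R_g$ span $\mathcal W$.

*Proof.* The $(x,z)$ entry of the operator vanishes unless $z\circ g^{-1}$ agrees with $x$ off $K$, that is, unless the pattern of $(x,z)$ extends $\rho$. If the pattern equals $\rho$, the nodes of $z\circ g^{-1}$ on $K$ lie outside $x$. They can then be inserted on $K_1,\dots,K_r$ in turn, so the entry is positive. The operator is thus a positive multiple of $T_\rho$ plus a combination of the $T_{\rho'}$ with $\rho'\supsetneq\rho$. Downward induction on $|\rho|$ finishes the proof. ∎

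We identify a matching $\mu$ on $[M]$ with the involution that swaps its pairs. For $K$ disjoint from these pairs, let $\pi(\mu,K)$ be the partition whose blocks are the pairs of $\mu$, the set $K\cup\{\infty\}$, and singletons.

**Lemma A.2.** If $\pi(\nu,K)$ is available for every $\nu\subseteq\mu$, then $P_KR_\mu\in\mathcal V_1$.

*Proof.* By (1), the operation for $\pi(\nu,K)$ is $P_K\prod_{e\in\nu}(I+R_e)$. Now expand $R_\mu=\prod_{e\in\mu}\big((I+R_e)-I\big)$. ∎

The hypothesis holds whenever all singletons and all pairs of $\mu$ are undirected axes. Indeed, keep the pairs of $\nu$ and the singletons outside $\nu$ and $K$.

The next two factorizations are classical. We include proofs for the exact forms that we use.

**Lemma A.3.** Every permutation $g$ is a product $\mu\mu'$ of two matchings that preserve each cycle of $g$. We may require $\mu$ to fix one prescribed point of each cycle.

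*Proof.* Identify a cycle with $\mathbb Z_n$, so that $g(a)=a+1$ and the prescribed point is $0$. Take $\mu(a)=-a$ and $\mu'(a)=-a-1$. ∎

**Lemma A.4 (Clos–Beneš).** Let $q\ge2$, $r\ge1$ and $n\le q^r$. Every permutation of $\{0,\dots,n-1\}$ is a product of $2r-1$ permutations of this set which change, respectively, only the base-$q$ digit numbered $0,1,\dots,r-1,\dots,1,0$.

*Proof.* The case $r=1$ is trivial. Otherwise, write the elements in rows of length $q$, with a last row of length $a\le q$. Form a bipartite multigraph with one edge for each element, from its source row to its target row. Add $q-a$ dummy edges between the two copies of the last row.

This graph is $q$-regular, so it has a proper edge coloring with $q$ colors by Kőnig's theorem. The dummy edges have distinct colors, which we name $a,\dots,q-1$. Move each element within its row to the column given by its color, then within that column to its target row, and then within that row to its target. Apply induction to all columns simultaneously. ∎

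### A.2. Twin Nodes

Fix some disjoint pairs of nodes, called *twins*, and give each pair a color. Let $H\le S_N$ consist of the permutations that fix all unpaired nodes and send each pair to a pair of the same color. Identifying the $i$-th pair with the vectors $\pm e_i$ makes $H$ a group of signed permutation matrices, so each $\eta\in H$ has a determinant $\pm1$.

A face is *transversal* if it contains exactly one node from each pair. A transversal face $z$ has trivial stabilizer in $H$. We can therefore define an input by
$$f_z(\eta z)=\det\eta\quad(\eta\in H),\qquad f_z=0\ \text{ outside }Hz.$$

A partition is *admissible* at a transversal face $y$ if both of the following hold:

- No block contains two positions at which $y$ has paired nodes of the same color.
- The block of $\infty$ contains no position at which $y$ has a paired node.

**Lemma A.5.** Suppose a relaxed network of depth $L$ has different outputs at $x$ on the inputs $f_z$ and $-f_z$. Then there are faces $y_0\in Hz,\ y_1,\dots,y_L=x$ and sets $Q_1,\dots,Q_L$ such that $y_{\ell-1}\sim_{Q_\ell}y_\ell$, and $\pi_{Q_\ell}$ is admissible at every transversal face in the $\sim_{Q_\ell}$-class of $y_\ell$.

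*Proof.* Let $h_\ell$ and $h'_\ell$ be the features on the two inputs. If $\det\eta=-1$, then $-f_z(y)=f_z(\eta y)$ for all $y$. Equivariance gives
$$h'_\ell(y)=h_\ell(\eta y)\quad\text{for all }\ell\text{ and }y.\tag{2}$$

We construct the faces backwards from $y_L=x$, maintaining $h_\ell(y_\ell)\ne h'_\ell(y_\ell)$. For some $Q_\ell$, the multisets of $h_{\ell-1}$ and $h'_{\ell-1}$ differ on the $\sim_{Q_\ell}$-class $Y$ of $y_\ell$. Choose $y_{\ell-1}\in Y$ at which these features differ. At the end $f_z(y_0)\ne-f_z(y_0)$, so $y_0\in Hz$.

By (2), no $\eta\in H$ of determinant $-1$ preserves $Y$. Suppose $\pi_{Q_\ell}$ is not admissible at a transversal face $y\in Y$.

- If nodes $v,w$ of the same color occupy one block, let $\eta$ exchange $v$ with $w$ and also exchange their twins.
- If a paired node occupies the block of $\infty$, let $\eta$ exchange it with its twin.

In both cases $\eta$ is a reflection, so $\det\eta=-1$. The twins involved lie outside $y$, so (1) gives $\eta y\sim_{Q_\ell}y$. Hence $\eta Y=Y$, a contradiction. ∎

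## B. Proofs

### B.1. Proof of Theorem 4.1

**Upper bound.** Let $B_0,B_1$ be the two alternating matchings of the path $1,\dots,M$. Odd–even transposition sort sorts in $M$ rounds (Knuth, 1998). Thus every permutation is a product of $M$ matchings contained alternately in $B_0$ and $B_1$. We may prescribe the class of either the first or the last factor: reflect the path if $M$ is odd, and take inverses if $M$ is even. By Lemma A.2, each factor costs one layer.

By Lemma A.1, it suffices to show $P_KR_g\in\mathcal V_{2M-1}$ for all $K$ and $g$. Let $k=|K|$ and $J=\{M-k+1,\dots,M\}$. Choose $\epsilon$ so that $B_\epsilon$ does not contain $\{M-k,M-k+1\}$. Every submatching of $B_\epsilon$ then preserves $J$.

Factor a permutation that maps $J$ onto $K$, with the rightmost factor in $B_\epsilon$. Dropping that factor leaves a permutation $h$ with $h(J)=K$ and $R_h\in\mathcal V_{M-1}$. Likewise write $h^{-1}g=\mu g'$, with $\mu\subseteq B_\epsilon$ and $R_{g'}\in\mathcal V_{M-1}$. Since $P_K=R_hP_JR_{h^{-1}}$,
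$$P_KR_g=R_h\,(P_JR_\mu)\,R_{g'}.$$
Deleting from $\mu$ the pairs inside $J$ does not change $P_JR_\mu$. The remaining pairs and $J\cup\{\infty\}$ are disjoint intervals, so $P_JR_\mu\in\mathcal V_1$ by Lemma A.2. The total is $2M-1$ layers.

**Lower bound.** Take $M-1$ twin pairs $\{u_i,u_i'\}$, $2\le i\le M$, all of one color, and two unpaired nodes $a,b$. Put
$$z=(b,u_2,\dots,u_M),\qquad x=(a,u_2,\dots,u_M).$$
Then $(P_{\{1\}}f_z)(x)=1$. A network that approximates $P_{\{1\}}$ has outputs of opposite signs at $x$ on $f_z$ and $-f_z$. So Lemma A.5 gives faces $y_0,\dots,y_L$.

A transversal face $y$ has exactly one unpaired node. Suppose it is at position $p<M$, and consider an interval partition that is admissible at $y$. Position $M$ holds a paired node, so $\infty$ is a singleton. Every block contains at most one position other than $p$. Hence each face equivalent to $y$ is transversal and has the same unpaired node, at a position at most $p+1$.

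Starting from $y_0$, induction shows that $y_\ell$ is transversal with unpaired node $b$ whenever $\ell\le M-1$. Starting from $y_L$, it shows that $y_\ell$ is transversal with unpaired node $a$ whenever $L-\ell\le M-1$. If $L\le2M-2$, both statements apply to $\ell=\lfloor L/2\rfloor$, a contradiction. Linear networks are relaxed networks, so the depth of the layout is also at least $2M-1$. ∎

### B.2. Proof of Theorem 4.2

**Upper bound.** A partial injection $\rho$ splits $[M]$ into cycles and maximal paths, where a path may be a single point. The complement $K$ of its image consists of the first points of the paths. Close each path separately into a cycle to obtain a permutation $g$. Each cycle of $g$ contains at most one point of $K$, so Lemma A.3 gives $g=\mu\mu'$ with $\mu$ fixing $K$ pointwise. By Lemma A.2,
$$P_KR_g=(P_KR_\mu)R_{\mu'}\in\mathcal V_2.$$
Lemma A.1 now gives $\mathcal V_2=\mathcal W$.

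**Lower bound.** A layout of depth $L$ satisfies
$$\Pi^L\ge\dim\mathcal W\ge M!\ge(M/e)^M.\tag{3}$$
For $L=2$, the following lemma therefore excludes $D\le cM^2$ for every fixed $c<1/2$ and all large $M$.

**Lemma B.1.** Fix $c>0$. Uniformly over layouts of order $D\le cM^2$,
$$\Pi\le\big((2c+o(1))M/e\big)^{M/2}.$$

We use the Kahn–Lovász theorem (see Alon & Friedland, 2008): a simple graph with positive degrees $d_v$ has at most $\prod_v(d_v!)^{1/(2d_v)}$ perfect matchings.

*Proof.* Put $n=M+1$ and $b=\lceil\log^3n\rceil$. For each available partition $\pi$, fix kept axes that produce it. We split $[M]\cup\{\infty\}$ into four sets $V_0,V_1,V_2,V_3$, each a union of blocks of $\pi$, and count the partitions that lead to a given split.

*Step 1: singletons.* Let $V_0$ be the union of the singleton blocks, and let $U$ be its complement. A kept directed axis lies inside $V_0$. So two points of $U$ share a block exactly when they belong to the same kept axes.

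*Step 2: making the axes small.* Let $\sigma$ be a partition of $U$ and $A$ an axis. From each block $B$ of $\sigma$ take the smaller of $B\cap A$ and $B\setminus A$, choosing the first in a tie. Call the union of these sets $A^\sigma$.

Start with $\sigma=\{U\}$. While some kept axis has $|A^\sigma|>b$, refine $\sigma$ by that axis. Each refinement at least halves the block of more than $b$ points, and this happens at most $\log n$ times to each point. So there are at most $n\log n/b$ refinements. Given $U$, the number of possible final partitions $\sigma$ is at most
$$(D+1)^{n\log n/b}=e^{o(M)}.$$
For each kept axis, $A^\sigma$ is now a union of blocks of $\pi$ and has at most $b$ points. Within a block of $\sigma$, it separates the same pairs as $A$.

*Step 3: sets that cover three new points.* Greedily select kept axes for as long as some $A^\sigma$ covers at least three points not yet covered. Let $V_1$ be the covered set and $u=|V_1|$. At most $u/3$ axes are selected, so the number of selections is at most
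$$\sum_{i\le u/3}\binom Di\le(nb)^{u/3}\Big(1+\frac1{nb}\Big)^D=e^{o(M)}(nb)^{u/3}.$$
The block of a point of $V_1$ lies in every selected set that contains the point. Its least element thus has at most $b$ possible values. Given the selection, there are at most $b^u$ possibilities for $\pi|_{V_1}$.

*Step 4: pairs.* For each kept axis, $A^\sigma\setminus V_1$ has at most two points and is a union of non-singleton blocks. So it is either empty or a block of size two. Let $V_2$ be the union of these blocks and $w=|V_2|$.

Consider the graph on $V_2$ whose edges are those sets $A_d^\sigma\setminus V_1$, $d\in[D]$, that are pairs inside $V_2$. It is determined by $\sigma$ and the split, it has at most $D$ edges, and $\pi|_{V_2}$ is one of its perfect matchings.

The bound $d!\le e\,d^{d+1/2}e^{-d}$, together with $e^t\le1+2t$ on $[0,1]$, gives $(d!)^{1/d}\le(d+2+\ln d)/e$. Put $\alpha^2=(2cM+2+\ln n)/e$. By the Kahn–Lovász theorem and the AM–GM inequality, the number of perfect matchings is at most
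$$\Big(\frac{2D/w+2+\ln n}{e}\Big)^{w/2}\le\alpha^w(n/w)^{w/2}\le\alpha^we^{(n-w)/2}.$$
The last bound also holds when $w=0$.

*Step 5: the rest.* The remaining set $V_3$ meets $A^\sigma$ for no kept axis. Hence $\pi|_{V_3}=\sigma|_{V_3}$.

Multiplying these counts and summing over all splits gives
$$\Pi\le e^{o(M)}\big(2\sqrt e+\sqrt e\,b\,(nb)^{1/3}+\alpha\big)^n.$$
Since $\alpha=\Theta(\sqrt M)$, the bracket is $(1+o(1))\alpha$. Therefore $\Pi\le e^{o(M)}\alpha^M$, as claimed. ∎

### B.3. Proof of Theorem 4.3

**Proof of (a).** If $2^D<M$, two positions $i\ne j$ belong to exactly the same axes. The transposition $(i\,j)$ then preserves every available partition, so $R_{(i\,j)}$ commutes with every element of every $\mathcal V_L$. Here $M\ge3$, so it fails to commute with some $R_g$.

**Lower bounds in (b) and (c).** By (3) and $\Pi\le2^D$, we have $L\ge M\log(M/e)/D$. This gives the lower bounds in (b).

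For (c), pad the layout by repeating axes so that its order is exactly $D\ge M$. An available partition has at most $(M+1)/2$ non-singleton blocks. On their union $U$, it is induced by at most $M/2$ of the kept axes, as we see by adding only axes that increase the number of blocks. The set $U$ and these axes determine the partition, so
$$\Pi\le2^{M+1}\sum_{i\le M/2}\binom Di\le2^{M+1}(2eD/M)^{M/2}\le(16eD/M)^{M/2}.$$
Now (3) gives $L\ge2\log(M/e)/\log(16eD/M)$.

**Upper bounds in (b).** Number the positions $0,\dots,M-1$ and put $m=\lceil\log M\rceil$. The construction has two positive integer parameters $t$ and $s$. All axes are undirected, and empty ones are discarded. In both tables below, rows and columns are numbered from zero and the last row may be short.

*Axes for reordering.* Let $Z$ be the set of positions with an even number of ones in binary, so that $|Z|\le\lceil M/2\rceil$. Arrange $Z$ in a table with rows of length $t$. Take the following axes:

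1. The set of all positions.
2. For each bit $k<m$, the positions whose bit $k$ is one.
3. For each $k<m$ and $\epsilon\in\{0,1\}$, the union of the rows whose number has bit $k$ equal to $\epsilon$.
4. The $t$ columns.

Let $\nu$ be a matching whose pairs differ exactly in bit $k$. Each pair has one endpoint in $Z$. Suppose these endpoints all lie in one row $\beta$. We claim that $\pi(\nu,\emptyset)$ is available.

Keep the axis of type 1 and the axes of type 2 for the bits other than $k$. The non-singleton blocks are now all pairs that differ exactly in bit $k$. Also keep the axes of type 3 that miss row $\beta$, and the columns that miss the endpoints of $\nu$. These subsets of $Z$ cover exactly the points of $Z$ unmatched by $\nu$. They therefore split exactly the pairs outside $\nu$, which proves the claim.

By Lemma A.4 with $q=2$, every permutation is a product of $2m-1$ matchings, each along one bit. Divide each matching according to the rows of the table and apply Lemma A.2. Every $R_g$ then takes at most $(2m-1)\lceil M/(2t)\rceil$ layers.

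*Axes for pooling.* Arrange all positions in a second table, with rows of length $s$. Add these axes:

5. The $s$ columns.
6. For each $k<m$, $\epsilon\in\{0,1\}$ and $l<\lceil\log s\rceil$, the positions whose row number has bit $k$ equal to $\epsilon$ and whose column number has bit $l$ equal to one.
7. A family of $16m$ unions of rows such that, for all rows $j,i,i'$ with $j\notin\{i,i'\}$, some member contains $j$ but neither $i$ nor $i'$.

The last family exists. A uniformly random union of rows fails for a given triple with probability at most $7/8$, and $M^3(7/8)^{16m}<1$.

Let $K$ lie in one row $\beta$. Keep all axes of types 5–7 that are disjoint from $K$. No two points of $K\cup\{\infty\}$ are separated. Every other pair of points is separated:

- A position in a row $j\ne\beta$ is separated from $\infty$ and from every other row by an axis of type 7 that misses $\beta$.
- Two positions in a row $j\ne\beta$ are separated by an axis of type 6, using a bit where $j$ and $\beta$ differ.
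- A position in row $\beta$ but outside $K$ is separated from the rest of that row, and from $\infty$, by its column.

Thus $P_K\in\mathcal V_1$. Taking $K=\emptyset$ also shows that the indices determine the face. Splitting an arbitrary $K$ by rows and applying Lemma A.1, we obtain a layout with
$$\text{order}\le t+s+m\big(20+2\lceil\log s\rceil\big),\qquad\text{depth}\le\frac{mM}t+\frac Ms+2m+1.$$

*Choice of parameters.* Put $w=D/m$, $s=\lceil w\min(w,\sqrt m)\rceil$ and $t=D-s-m(20+2\lceil\log s\rceil)$. Since $s\le D/\sqrt m+1$ and $s\le w^2+1$,
$$\frac tD=1-O\Big(\frac1{\sqrt m}+\frac{\log w}w\Big),\qquad\frac Ms\le\frac{mM}{D\min(w,\sqrt m)}.$$
If $C\log M\le D\le M$ and $C$ is large, then $t\ge D/2$ and the depth is $O(mM/D)$. If also $w\to\infty$ and $D=o(M)$, the depth is $(1+o(1))mM/D$.

**Upper bound in (c).** For $M\le D<14M$, part (b) with order $M$ gives depth $O(\log M)$. Suppose that $14M\le D\le M^2$. Now put
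$$m=\lfloor\log M\rfloor,\qquad k=\lfloor\log(D/(7M))\rfloor\in[1,m],\qquad r=\lceil m/k\rceil.$$

Divide the positions into four parts of size at most $2^{m-1}$. For each two parts choose a *window* of exactly $2^m$ positions that contains both. Every matching is a product of six matchings, each supported in one window. By Lemma A.3, every permutation is a product of twelve permutations, each supported in one window.

Identify each window with the $m$-bit strings. Let $\theta$ rotate the bits cyclically upward by $k$ places, and fix two matchings with product $\theta$. Take the following undirected axes:

- All singletons, and the set of all positions.
- In each window, all pairs that differ only within the lowest $k$ bits.
- In each window, the pairs of the two matchings for $\theta$.

The order is at most $M+1+6M2^k\le7M2^k\le D$.

Apply Lemma A.4 with $q=2^k$ to a permutation of a window. A factor that changes digit $j$ has the form $\theta^jh\theta^{-j}$, where $h$ changes only the lowest $k$ bits. After cancellation, the product consists of $2r-1$ such permutations $h$ and $2r-2$ factors $\theta^{\pm1}$. Each is a product of two matchings whose pairs are axes, by Lemma A.3. So a window permutation takes at most $8r$ layers.

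Each $P_K$ takes one layer. By Lemma A.1 the depth is at most $96r+1=O(\log M/\log(2D/M))$. ∎

### B.4. Proof of Theorem 4.4

Take $M$ twin pairs and fix a transversal face $x$. Suppose a network of depth $L$ approximates $R_g$. For any $s\in\{\pm1\}^M$, give the pair containing $x(i)$ the color $s(i)$, and put $z=x\circ g$. Then $(R_gf_z)(x)=1$, so Lemma A.5 gives faces $y_0,\dots,y_L$ and sets $Q_1,\dots,Q_L$.

Every node of a transversal face is now paired, and there are only two colors. In an admissible partition, $\infty$ is therefore a singleton, and every other block is a singleton or a pair of opposite colors. Going backwards from $y_L=x$, we see that each $y_\ell$ is a reordering of $x$, and that $\pi_{Q_\ell}=\pi(\nu_\ell,\emptyset)$ for a matching $\nu_\ell$.

Let $s_\ell\in\{\pm1\}^M$ list the colors of $y_\ell$. Then $s_L=s$, and $s_0=s\circ g$ because $H$ preserves colors. For $1\le\ell\le L$ we have
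$$\begin{aligned}
&s_{\ell-1}(i)=s_\ell(i)&&\text{if $i$ is unmatched in }\nu_\ell,\\
&s_{\ell-1}(i)=-s_{\ell-1}(j)\ \text{ and }\ s_\ell(i)=-s_\ell(j)&&\text{if }\{i,j\}\in\nu_\ell.
\end{aligned}\tag{4}$$

Say that a sequence $(\nu_1,\dots,\nu_L)$ *links* $(s_0,s_L)$ if (4) has a solution with these endpoints. We claim that each sequence links at most $2^M$ pairs, however large $L$ is.

Form a multigraph with the variables $s_\ell(i)$ as vertices and one edge for each equation in (4). The $2M$ variables with $\ell\in\{0,L\}$ have degree one, and all others have degree two. The multigraph is thus a union of cycles and of $M$ paths that pair up the endpoint variables. (This is the composition rule for the diagrams of Brauer, 1937.) On each path, the value at one end determines the value at the other. This proves the claim.

There are at most $2^{DL}$ sequences of available matchings, so at most $2^{DL+M}$ pairs are linked in total.

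Finally, choose $g$ uniformly, and independently choose $s$ uniformly among the strings with $\lfloor M/2\rfloor$ positive entries. The pair $(s\circ g,s)$ is uniform over all pairs of such strings. It is linked whenever $R_g$ can be approximated at depth $L$. Since $\binom M{\lfloor M/2\rfloor}\ge2^M/\sqrt{2M+2}$, the fraction of such $g$ is at most
$$2^{DL+M}\Big/\binom M{\lfloor M/2\rfloor}^2\le(2M+2)\,2^{DL-M}.\qquad∎$$
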